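# Arithmetic Limits of Entropic Optimal Transport Colocalization on Pixel Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colocalization curves of entropic optimal transport (EOT) are computed from pixel images, and their confidence bands have been derived for a fixed grid and a fixed regularization $\lambda$. We show that number theory limits how far these two restrictions can be relaxed for the plug-in estimator. The cost is the Euclidean distance, and the marginals have smooth compactly supported planar densities.

Our main result concerns separated marginals with parallel transport rays, and a regularization $\lambda(h)$ that tends to zero with the pixel size $h$ under mild monotonicity conditions. The pixel curve is then consistent if and only if the ray direction satisfies an explicit Diophantine condition. The threshold for $\lambda$ is $h^2$ for rational directions and $h^4$ for badly approximable ones. For almost every direction, $\lambda=h^4\log^\beta(1/h)$ gives consistency exactly when $\beta>2$. If the condition fails and the direction is irrational, the pixel curve has no limit. This includes unregularized transport.

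For fixed $\lambda>0$, with no assumption on the rays, the pixel bias is $O(h^{4/3})$ and of larger order than $h^{3/2}$. For overlapping concentric radial densities, finding its exponent is equivalent to the Gauss circle problem. The bootstrap band from $n$ observations covers the continuum curve with vanishing probability if $h\to0$ and $nh^3$ stays bounded away from zero.

***Keywords*** Colocalization analysis; confidence bands; Diophantine approximation; entropic optimal transport; Gauss circle problem; Monge's problem.

***MSC 2020 subject classification*** Primary: 49Q22, 62G15. Secondary: 11J83, 11P21.

## 1 Introduction

#### From transport plans to colocalization curves

The proximity of two protein distributions can be measured by matching them and recording how far the mass travels (Klatt et al., 2020; Tameling et al., 2021). For compactly supported probability measures $\mu,\nu$ on $\mathbb R^2$ and $\lambda\ge0$, let $\pi^\lambda_{\mu,\nu}$ minimize
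$$\int|x-y|\,d\Gamma(x,y)+\lambda\operatorname{KL}(\Gamma\,|\,\mu\otimes\nu)$$
over the couplings $\Gamma$ of $\mu$ and $\nu$. The minimizer is unique for $\lambda>0$. For $\lambda=0$ we allow any choice. The *colocalization curve* is
$$\varphi_\lambda(\mu,\nu)(t)=\pi^\lambda_{\mu,\nu}(|x-y|\le t),\qquad t\ge0.$$
Arenas-Velilla, Munk and Rodríguez (2026) give a functional limit theorem for its plug-in estimator, together with uniform bootstrap bands, for fixed $\lambda>0$.

#### Pixel images

A microscope records the pixel in which a photon arrives. With pixels of side $h$, the data are therefore drawn from
$$\mu^h=\sum_{x\in h\mathbb Z^2}\mu\big(x+[-h/2,h/2)^2\big)\,\delta_x$$
and from the analogous $\nu^h$. Arenas-Velilla et al. treat such data on a fixed grid, so their bands target the *pixel curve* $\varphi_\lambda(\mu^h,\nu^h)$. In their data analysis they also take $\lambda$ small and compare with the unregularized pixel curve.

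One would like to read the bands as statements about the specimen $(\mu,\nu)$, and to decrease $\lambda$ as the resolution improves. Both depend on the *pixel bias*
$$\mathcal B(h,\lambda)=\big\|\varphi_\lambda(\mu^h,\nu^h)-\varphi_\lambda(\mu,\nu)\big\|_\infty ,$$
which is the error that remains with infinitely many photons.

### 1.1 Main contributions

For smooth, separated marginals with parallel rays, we characterize the regular schedules $\lambda(h)$ for which $\mathcal B(h,\lambda(h))\to0$ (Theorem 2). The answer depends on the marginals only through the direction of the rays. We also describe the failure. In a rational direction the pixel curve converges to a wrong limit, built from a theta function or from independent couplings. In an irrational direction it does not converge.

For smooth marginals and fixed $\lambda>0$, we prove that $h^{-3/2}\mathcal B(h,\lambda)\to\infty$ (Theorem 4). This caps the number of photons for which the bootstrap band can cover the continuum curve (Corollary 5).

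### 1.2 Theory

Given a unit vector $\mathbf e$, we write $x_1=x\cdot\mathbf e$ and $x_2=x\cdot\mathbf e^\perp$. The subscripts $1,2$ always denote these rotated coordinates, also for integer vectors. We call $\mathbf e$ *rational* if it is parallel to a nonzero vector of $\mathbb Z^2$. Define
$$\kappa(h)=\min\{|k|:\ k\in\mathbb Z^2\setminus\{0\},\ |k_1|\le h\},\qquad \ell(h)=\frac{h}{\kappa(h)}.$$
For each $k\neq0$, the grid lies on the lines $k\cdot x\in h\mathbb Z$, which are $h/|k|$ apart. So $\ell(h)$ is the largest spacing among those families of lines across which a unit segment in direction $\mathbf e$ drifts by at most one spacing. Minkowski's convex body theorem gives $1\le\kappa(h)\le2/h$ for $h\le1$.

We use the following conditions.

**(Smo)** $\mu$ and $\nu$ have densities $p,q\in C_c^\infty(\mathbb R^2)$.

**(Ray)** In the coordinates of a unit vector $\mathbf e$, we have $\max_{\operatorname{supp}p}x_1<\min_{\operatorname{supp}q}x_1$, and $\int p(r,z)\,dr=\int q(r,z)\,dr=:\gamma(z)$ for all $z$.

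**(Sch)** $\lambda(h)\ge0$ tends to $0$ as $h\to0$. Near $0$, the function $\lambda(h)/h^2$ is monotone, and $\lambda(h)/h^J$ is nonincreasing for some $J\ge2$.

**(Dio)** $\lambda(h)/\ell(h)^2\to\infty$ as $h\to0$.

### 1.3 Related work

Limit laws for colocalization curves on a finite space go back to Klatt et al. (2020). González-Sanz and Hundrieser (2023) obtain finite-dimensional limits on general spaces, and Liu et al. (2025) study the regularization bias on a fixed finite space. For the quadratic cost, grid discretization is analysed by Berman (2020) and Chizat et al. (2020).

The Euclidean cost typically has many optimal plans. The one selected as $\lambda\to0$ was studied by Di Marino and Louet (2018) on the line, and by Aryan and Ghosal (2025) and Nutz and Zhong (2026) in higher dimensions.

The result closest to ours is Theorem 1.10 of Nutz and Zhong. For Lipschitz densities with disjoint compact supports, it shows that the selection survives perturbations of the marginals of size $o(\lambda)$ in $W_1$. For pixel images this requires $\lambda\gg h$. On the smaller class (Smo), (Ray), we replace that requirement by a necessary and sufficient one, which lies between $\lambda\gg h^2$ and $\lambda\gg h^4$.

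Gwozdz (2026a, 2026b) shows that the ray-monotone optimal plan is unstable, and that entropic plans need not converge for general costs. Our non-convergence is caused by ordinary pixelation, and it occurs for every pair in our class with an irrational direction.

Our tools have the following origins. Lemma 7 combines a case of Rio's (2009) comparison of Wasserstein and Zolotarev distances with the block approximation of Carlier et al. (2017). Reading Diophantine properties from diagonally rescaled lattices is the correspondence of Dani (1985). Lemma 11 adapts the strong concavity argument of Rigollet and Stromme (2025). The lattice point estimates in Theorem 4 are weighted versions of classical ones, and the lower bound follows an idea of Ingham (1940).

### 1.4 Outline of the paper

Section 2 states the results on the pixel bias. Section 3 applies them to confidence bands, and Section 4 gives two examples with a large bias. The proofs for Sections 2 and 3 are in the Supplementary material.

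## 2 Limit behaviour of the pixel curve

We first describe the plans that occur as limits. Let $\mathfrak m_0$ be Lebesgue measure on $\mathbb R$, and let $\mathfrak m_\eta=\eta\sum_{j\in\mathbb Z}\delta_{j\eta}$ for $0<\eta<\infty$. For $R>0$ put
$$K_\eta(R)=\int e^{-s^2/(2R)}\,\mathfrak m_\eta(ds),\qquad K_\infty(R)=1.$$
Thus $K_0(R)=\sqrt{2\pi R}$, and $K_\eta$ is a Jacobi theta function for $0<\eta<\infty$.

**Definition 1.** Assume (Smo) and (Ray), and let $\eta\in[0,\infty]$. The coupling $\pi^{[\eta]}$ sends $(r,z)$ to $(r',z)$ according to the measure
$$\gamma(z)^{-1}A(r,z)\,B(r',z)\,K_\eta(r'-r)\,p(r,z)\,q(r',z)\,dr\,dr'\,dz. \tag{1}$$
Here, for $\gamma(z)>0$, the positive functions $A,B$ solve
$$A(r,z)\int K_\eta(r'-r)\,(Bq)(r',z)\,dr'=\gamma(z)=B(r',z)\int K_\eta(r'-r)\,(Ap)(r,z)\,dr. \tag{2}$$
We write $\varphi^{[\eta]}(t)=\pi^{[\eta]}(|x-y|\le t)$.

The kernel in (2) is bounded above and below on the supports. Hence the system has a solution, unique up to $(A,B)\mapsto(cA,B/c)$ on each ray (Nutz, 2021, Theorem 4.2). Each $\varphi^{[\eta]}$ is continuous. The plan $\pi^{[0]}$ is the entropic Monge plan of Nutz and Zhong.

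### 2.1 Assumptions

Under (Ray), all optimal plans for $(\mu,\nu)$ move mass parallel to $\mathbf e$. The condition holds whenever $\nu$ is a sufficiently distant translate of $\mu$, but it also allows different profiles along each ray. We do not treat non-parallel rays when $\lambda\to0$.

Condition (Sch) holds for $\lambda(h)=ch^{\beta}\log^{\beta'}(1/h)$ with $c,\beta>0$, and for $\lambda\equiv0$. It implies that near $0$ the schedule is either positive or identically zero.

### 2.2 Vanishing regularization

**Theorem 2 (Diophantine dichotomy).** *Assume (Smo), (Ray) and (Sch), and let $\varphi_h=\varphi_{\lambda(h)}(\mu^h,\nu^h)$. As $h\to0$, the following hold.*

1. *If (Dio) holds, then the pixel plans converge weakly to $\pi^{[0]}$, and $\varphi_h\to\varphi^{[0]}$ uniformly.*
2. *If (Dio) fails and $\mathbf e$ is irrational, then the distribution functions $\varphi_h$ have no weak limit, not even along $1/h\in\mathbb N$. This includes $\lambda\equiv0$, for any choice of optimal plans.*
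3. *If (Dio) fails, $\mathbf e$ is rational and $\lambda(h)>0$, then $\eta=\lim\ell(h)/\sqrt{\lambda(h)}$ exists in $(0,\infty]$. Moreover $\varphi_h\to\varphi^{[\eta]}$ uniformly, and $\varphi^{[\eta]}\ne\varphi^{[0]}$.*

*In particular, for positive schedules, $\mathcal B(h,\lambda(h))\to0$ if and only if (Dio) holds.*

The direction $\mathbf e$ is *badly approximable* if $\inf_{k\ne0}|k||k_1|>0$, as happens for quadratic irrational slopes. For irrational $\mathbf e$, let $\omega(\mathbf e)\in[1,\infty]$ be the supremum of those $w$ for which $|k_1|\le|k|^{-w}$ has infinitely many solutions $k\in\mathbb Z^2$.

**Corollary 3 (Thresholds).** *Assume (Smo), (Ray) and (Sch) with $\lambda(h)>0$. Call the schedule consistent if $\mathcal B(h,\lambda(h))\to0$.*

1. *The condition $\lambda/h^2\to\infty$ is always sufficient for consistency. It is necessary if $\mathbf e$ is rational.*
2. *The condition $\lambda/h^4\to\infty$ is always necessary. It is sufficient if $\mathbf e$ is badly approximable.*
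3. *For irrational $\mathbf e$, the schedule $h^\beta$ is consistent if $0<\beta<2+2/\omega(\mathbf e)$, and inconsistent if $\beta>2+2/\omega(\mathbf e)$.*
4. *For almost every $\mathbf e$, the schedule $h^4\log^\beta(1/h)$ is consistent if and only if $\beta>2$.*

### 2.3 Fixed regularization

Let $\Delta(R)=\#\{k\in\mathbb Z^2:|k|\le R\}-\pi R^2$. The Gauss circle problem asks for which $\theta$ one has $\Delta(R)=O(R^\theta)$. This fails for $\theta=1/2$ (Hardy, 1916) and holds for $\theta>131/208$ (Huxley, 2003). Hardy's conjecture is that it holds for every $\theta>1/2$.

**Theorem 4 (Bias at fixed regularization).** *Assume (Smo) and fix $\lambda>0$.*

1. *As $h\to0$, we have $h^{-3/2}\mathcal B(h,\lambda)\to\infty$ and $\mathcal B(h,\lambda)=O(h^{4/3})$.*
2. *Let $p,q$ be radial about the same centre, with $\int pq>0$, and let $\theta>0$. Then $\mathcal B(h,\lambda)=O(h^{2-\theta})$ if and only if $\Delta(R)=O(R^\theta)$.*

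We do not close the gap between $4/3$ and $3/2$. By part 2, showing that $3/2$ is the true exponent for even one such radial pair would prove Hardy's conjecture.

## 3 Statistical applications

Take independent i.i.d. samples of size $n$ from $\mu^h$ and $\nu^h$. Let $\widehat\varphi$ be the colocalization curve of their empirical measures, and let $\widehat\varphi^{\,*}$ be its $n$ out of $n$ bootstrap version. The band of Arenas-Velilla et al. (2026) is $\widehat\varphi\pm\widehat r_\alpha$, where $\widehat r_\alpha$ is the conditional $(1-\alpha)$-quantile of $\|\widehat\varphi^{\,*}-\widehat\varphi\|_\infty$.

**Corollary 5 (Photon budget).** *Assume (Smo), and fix $\lambda>0$ and $\alpha\in(0,1)$. The following hold with $C$ independent of $n$ and of $h\le1$.*

1. *$\big|\,\mathbb E\|\widehat\varphi-\varphi_\lambda(\mu,\nu)\|_\infty-\mathcal B(h,\lambda)\big|\le Cn^{-1/2}$. In particular the risk is $O(n^{-1/2})$ if $nh^{8/3}$ is bounded.*
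2. *If $h\to0$ and $\liminf nh^3>0$, then the probability that the band contains $\varphi_\lambda(\mu,\nu)$ tends to $0$.*
3. *If each observation is first moved to an independent uniform point of its pixel, then the risk of the resulting plug-in estimator is at most $C(n^{-1/2}+h^2)$.*

So on an image with $L\asymp h^{-2}$ pixels, the usual estimator keeps the parametric rate up to $n\asymp L^{4/3}$ and has lost it at $n\asymp L^{3/2}$. Jittering keeps it at least up to $n\asymp L^2$. In particular, our lower bounds concern the practice of placing mass at pixel centres, and they are not minimax bounds.

## 4 Examples

**Scenario I (spurious colocalization).** Let $\mathbf e$ be a grid axis and let $0<\varepsilon<1/8$. Take smooth compactly supported densities $\gamma,g$ on $\mathbb R$, where $g$ has mass $1/2$ in $[\varepsilon,2\varepsilon]$ and mass $1/2$ in $[1,2]$. Put $p(r,z)=g(-r)\gamma(z)$ and $q(r,z)=g(r)\gamma(z)$. The value of a curve $\varphi^{[\eta]}$ at $t=1/2$ is the mass $m$ sent between the two inner layers.

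For $\pi^{[\infty]}$ we have $m=1/4$. For $\pi^{[0]}$, the two outer layers also exchange mass $m$, and the cross ratio of $K_0$ in (1) gives $m^2\le4\sqrt\varepsilon\,(1/2-m)^2$. Hence $m\le\varepsilon^{1/4}$.

Take $\lambda=h^3$. By Theorem 2, the pixel curve reports in the limit that a quarter of the mass is colocalized at this scale. The continuum curve reports at most $\varepsilon^{1/4}$.

**Scenario II (a spurious scale).** Steps of the curve are commonly read as characteristic distances. The grid alone can produce a step of full height.

**Proposition 6.** *Assume (Smo) and (Ray), where $\nu$ is the translate of $\mu$ by $\tau\mathbf e$ and $\mathbf e$ is irrational with $\omega(\mathbf e)>3$. Let $0\le\lambda(h)=o(h^4)$. Then along some sequence $h\to0$, the pixel curve has a jump of height $1-o(1)$. Its uniform distance from every continuous curve is thus at least $1/2-o(1)$.*

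*Proof.* We use the notation of Section 5.1. Rotating by a right angle in the definition of $\omega$ gives primitive vectors $m\in\mathbb Z^2$ with $m_1\to\infty$ and $m_2=o(|m|^{-3})$. Put $h=\tau/m_1$ and $v=hm$. Then $|v-\tau\mathbf e|=o(h^4)$.

So $\nu^h$ is within $o(h^4)$ in total variation of $\mu^h$ shifted by $v$. It follows that $Z(\mu^h,\nu^h)=o(h^4)$, and Lemma 8 gives $\int D^2d\pi_h=o(h^4)$.

A displacement $y-x\notin\mathbb Zv$ satisfies $h^2\le|\det(v,y-x)|\le\tau|D|+o(h^4)$. Such displacements therefore carry mass $o(1)$. By (Ray) we have $0<R<2\tau$ for small $h$, so the only available multiple of $v$ is $v$ itself. ∎

## 5 Supplementary material

#### Mathematical approach

Under (Ray), entropy spreads mass over tubes of width $\sqrt\lambda$ around the rays. If (Dio) holds, the grid equidistributes in these tubes. We can then write down an approximate plan and repair its marginals at small cost. If (Dio) fails, an integer relation ties the length of each displacement to its small transversal part, and this leaves a trace in the curve.

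### 5.1 Transversal imbalance

In Sections 5.1–5.3 we assume (Smo) and (Ray). Choose compact intervals $I_-,I_+,I$, with $\max I_-<\min I_+$, such that the supports of $p$ and $q$ lie in the interiors of $I_-\times I$ and $I_+\times I$. For small $h$, these rectangles also carry $\mu^h$ and $\nu^h$. Put
$$R=y_1-x_1,\qquad D=y_2-x_2,\qquad \sigma=\sqrt\lambda,\qquad \pi_h=\pi^\lambda_{\mu^h,\nu^h}.$$
All couplings give $R$ the same integral, so we may replace the cost by
$$\tilde c=|x-y|-R=\frac{D^2}{|x-y|+R}\asymp D^2.$$

We have $\mu^h=h^2\sum_{x\in h\mathbb Z^2}p_h(x)\delta_x$, where $p_h$ is the convolution of $p$ with the uniform law on a pixel. Define $q_h$ in the same way. For measures $\mu',\nu'$ of equal mass on the two rectangles, let
$$Z(\mu',\nu')=\sup\Big\{\int f(x_2)\,d(\nu'-\mu')(x):\ f'\text{ is 1-Lipschitz and vanishes outside }I\Big\}.$$

**Lemma 7.** *Let $\mu',\nu'$ have mass $\varepsilon$, let $\sigma>0$, and let $m_i$ be the $\mu'$-mass of the strip $\{i\sigma\le x_2<(i+1)\sigma\}$. There is a coupling $\Gamma$ of $\mu',\nu'$ whose density with respect to $\mu'\otimes\nu'$ is at most $1/m_i$ when $x$ lies in strip $i$, and which satisfies*
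$$\int D^2\,d\Gamma\le8Z(\mu',\nu')+8\varepsilon\sigma^2.$$

*Proof.* Let $\Gamma_0$ be a coupling that is monotone in the second coordinates. Let $U_+$ be the union of the intervals $(x_2,y_2)$ over pairs in its support with $x_2<y_2$. Define $U_-$ likewise from pairs with $y_2<x_2$. By monotonicity, these open sets are disjoint.

Hence $f'=\operatorname{dist}(\cdot,U_+^c)-\operatorname{dist}(\cdot,U_-^c)$ is 1-Lipschitz and vanishes outside $I$. On the support of $\Gamma_0$ we have $f(y_2)-f(x_2)\ge D^2/4$. Therefore $\int D^2d\Gamma_0\le4Z(\mu',\nu')$.

On each product of two strips, replace $\Gamma_0$ by the multiple of $\mu'\otimes\nu'$ with the same mass. This keeps the marginals and gives the density bound. Within one such product, $D$ varies by at most $2\sigma$. ∎

**Lemma 8.** *For all $\lambda\ge0$ and small $h$, $\ \int D^2d\pi_h\le C\big(\lambda+Z(\mu^h,\nu^h)\big)$.*

*Proof.* For $\lambda=0$, let $\sigma\downarrow0$ in Lemma 7. For $\lambda>0$, let $i,j$ be the indices of the strips containing $x,y$, and let $H$ denote Shannon entropy under $\pi_h$. The coupling of Lemma 7 has relative entropy at most $H(i)$.

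By data processing, $\operatorname{KL}(\pi_h|\mu^h\otimes\nu^h)\ge H(i)-H(i\,|\,j)\ge H(i)-H(i-j)$. Gibbs' inequality for the weights $e^{-|m|}$, $m\in\mathbb Z$, gives
$$H(i-j)\le\int|i-j|\,d\pi_h+1\le\sigma^{-1}\int|D|\,d\pi_h+2.$$
Optimality of $\pi_h$ now yields $\int D^2d\pi_h\le C\big(Z+\lambda+\sigma\int|D|\,d\pi_h\big)$. Young's inequality absorbs the last term. ∎

For $N\ge1$, put $\ell_N(h)=\sup_{t\ge1}t^{-N}\ell(th)$. Note that $\ell_N(h)\le h$.

**Lemma 9.** *For every $N\ge1$ and small $h$, $Z(\mu^h,\nu^h)\le C_N\,\ell_N(h)^2$. If $\mathbf e$ is rational, then $Z(\mu^h,\nu^h)\le C_Nh^N$.*

*Proof.* Take an admissible $f$ with $f(0)=0$, and let $F(x)=f(x_2)(q_h-p_h)(x)$. Each derivative $\partial_1^a\partial_2^bF$ with $b\le2$ is bounded uniformly in $f$ and $h$. So for every $M$,
$$|\widehat F(\zeta)|\le C_M(1+|\zeta_1|)^{-M}|\zeta|^{-2}.$$
By (Ray), $q_h-p_h$ integrates to zero along every line parallel to $\mathbf e$. Hence $\widehat F(\zeta)=0$ when $\zeta_1=0$. Poisson summation gives
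$$Z(\mu^h,\nu^h)\le C_Mh^2\sum_{k:\,k_1\ne0}(1+|k_1|/h)^{-M}|k|^{-2}, \tag{3}$$
where the series converges by the estimates below. If $\mathbf e$ is rational, the nonzero values of $|k_1|$ are bounded below, and the second claim follows.

For the first claim we use
$$\sum_{k\ne0,\ |k_1|\le u}|k|^{-2}\le C(1+u)\,\kappa(2u)^{-2}.$$
For $u\le1/4$ this holds because distinct integer points with $|k_1|\le u$ have second coordinates at least $\kappa(2u)/2$ apart. For $u>1/4$ it holds because $\kappa(2u)\le4$.

Split (3) dyadically in $|k_1|/h$. This gives
$$Z(\mu^h,\nu^h)\le C_M\sum_{s\ge0}2^{-s(M-1)}\ell(2^{s+1}h)^2\le C_{M,N}\,\ell_N(h)^2\sum_{s\ge0}2^{-s(M-1-2N)}.$$
Take $M=2N+2$. ∎

### 5.2 Convergence result

Let $\eta<\infty$. Extend $A$ and $B$ to $r\in I_-$ and $r'\in I_+$ by (2), and normalize by $A(\min I_-,z)=1$. The kernel is smooth and positive on $I_+-I_-$. So $A$ and $B$ are bounded above and below and are Lipschitz in their first variable, uniformly in $z$. By uniqueness and the Arzelà–Ascoli theorem, they are jointly continuous where $\gamma(z)>0$. Set $A=B=1$ where $\gamma(z)=0$.

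Let $\widehat\pi^{[\eta]}$ be the law of $(x,R,s)$ obtained from (1) on replacing $K_\eta(R)$ by $e^{-s^2/(2R)}\mathfrak m_\eta(ds)$. We allow $h=0$, with $\mu^0=\mu$ and $\nu^0=\nu$.

**Proposition 10.** *Let $(h,\lambda)\to(0,0)$ along a sequence with $\lambda>0$, in one of the following ways.*

- *(a) $h=0$ throughout. Put $\eta=0$.*
- *(b) $\ell_N(h)=o(\sigma)$ for some $N$. Put $\eta=0$.*
- *(c) $\mathbf e$ is rational and $\ell(h)/\sigma\to\eta\in(0,\infty)$.*

*Then the law of $(x,R,D/\sigma)$ under $\pi_h$ converges weakly to $\widehat\pi^{[\eta]}$. In particular $\pi_h\to\pi^{[\eta]}$ weakly, and the curves converge uniformly.*

*Proof.* In all three cases $Z(\mu^h,\nu^h)=o(\lambda)$, by (Ray) or by Lemma 9. The last assertion follows from the first, because $\varphi^{[\eta]}$ is continuous.

*Step 1: equidistribution.* Let $\mathfrak n=\sigma^{-1}h^2\sum_{v\in h\mathbb Z^2}\delta_{(v_1,v_2/\sigma)}$, or Lebesgue measure in case (a). We claim that:

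- $\mathfrak n$ gives uniformly bounded mass to unit squares;
- $\mathfrak n\to dr\otimes\mathfrak m_\eta$ vaguely;
- every vague cluster point of translates of $\mathfrak n$ is a translate of this limit.

In case (c), the grid consists of rows at distance $\ell(h)$, with points at distance $h^2/\ell(h)\to0$ on each row. The claim is then immediate.

In case (b), fix $T\ge1$. For small $h$, a nonzero $k$ with $|k_1|\le Th$ satisfies
$$2|k_2|\ge|k|\ge\kappa(Th)\ge T^{1-N}h/\ell_N(h)\gg h/\sigma.$$
So the nonzero dual vectors $(k_1/h,\sigma k_2/h)$ leave every bounded set. Fix a Schwartz function with compactly supported Fourier transform. By Poisson summation, all translates of $\mathfrak n$ eventually integrate it exactly as Lebesgue measure does. One nonnegative such function that exceeds $1$ on the unit square gives the mass bound. These functions are dense in Schwartz space, which identifies the cluster points.

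*Step 2: a reference measure.* Fix a small $\delta>0$. Constants $C$ will not depend on $\delta$, and $o(\cdot)$ refers to fixed $\delta$. Define
$$dG=\frac{A(x)B(y)}{\sigma\max(\gamma(x_2),\delta)}\,e^{-\tilde c/\lambda}\,d\mu^h(x)\,d\nu^h(y).$$
The prefactor is a product of a function of $x$ and a function of $y$. So $\pi_h$ minimizes $\operatorname{KL}(\Gamma|G)=\int\log(d\Gamma/dG)\,d\Gamma$ among couplings.

For a grid point $x$, write $y=x+(R,\sigma s)$. Then $\sigma^{-1}\nu^h(dy)=q_h(y)\,\mathfrak n(dR,ds)$. Moreover $\tilde c/\lambda\ge s^2/C$, and $\tilde c/\lambda\to s^2/(2R)$ locally uniformly.

Apply Step 1 and (2) along convergent sequences of grid points. The density of the first marginal of $G$ with respect to $\mu^h$ tends to $1$, uniformly on $\{\gamma(x_2)\ge\delta\}$. The same holds for the second marginal on $\{\gamma(y_2)\ge\delta\}$.

On $\{\gamma(x_2)<\delta\}$, the first density is at most $C\delta^{-1}(\gamma(x_2)+o(1))\le C+o(1)$. This set has $\mu^h$-mass at most $C\delta+o(1)$. The same computation with a bounded continuous test function $u$ gives
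$$\limsup\Big|\int u(x,R,D/\sigma)\,dG-\int u\,d\widehat\pi^{[\eta]}\Big|\le C\delta\|u\|_\infty. \tag{4}$$

*Step 3: a balanced partial coupling.* Let $L=1/\delta$, and assume $L>2\eta+2$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[1,L-1]$ and zero outside $(0,L)$. Put $z_j=jL\sigma$, and call $j$ *good* if $\gamma\ge\delta$ on $[z_j,z_{j+1}]$. For good $j$, set
$$s=(x_2-z_j)/\sigma,\qquad s'=(y_2-z_j)/\sigma,\qquad G_j=\chi(s)\chi(s')\,G.$$

Take any sequence of good indices. By Step 1, it has a subsequence along which $z_j\to z$ and the image of $\sigma^{-1}G_j$ under $(s,s')$ converges weakly to
$$\chi(s)\chi(s')\,g_z(s'-s)\,\mathfrak m'(ds)\,\mathfrak m'(ds'). \tag{5}$$
Here $\mathfrak m'$ is a translate of $\mathfrak m_\eta$, and
$$g_z(t)=\gamma(z)^{-1}\iint(Ap)(r,z)\,(Bq)(r',z)\,e^{-t^2/(2(r'-r))}\,dr\,dr'.$$
The function $g_z$ is even and positive. It satisfies $g_z(t)\le Ce^{-t^2/C}$ and $\int g_z\,d\mathfrak m_\eta=\gamma(z)$. Therefore (5) is symmetric in $(s,s')$, is not carried by the diagonal, and has mass at least $L\gamma(z)-C$.

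It follows that, uniformly over good $j$,
$$\theta_j:=\frac{\int(s'-s)\,dG_j}{\int(s'-s)^2\,dG_j}\longrightarrow0.$$
Define
$$\widetilde G_j=\frac{1-\theta_j(s'-s)}{1+\delta}\,G_j,\qquad\widetilde G=\sum_{j\text{ good}}\widetilde G_j.$$
Eventually $0\le\widetilde G\le G$, and by Step 2 the marginals of $\widetilde G$ lie below $\mu^h$ and $\nu^h$. Let $\mu',\nu'$ be what remains of $\mu^h,\nu^h$. Summing the mass bound for (5) over the good blocks shows that their common mass is $\varepsilon\le C\delta+o(1)$.

We next bound $Z(\mu',\nu')$. For admissible $f$, write
$$f(z_j+\sigma s)=f(z_j)+\sigma f'(z_j)s+\sigma^2\phi(s).$$
Here $\phi$ ranges over a fixed compact subset of $C[0,L]$. The choice of $\theta_j$ makes $\int(s'-s)\,d\widetilde G_j$ exactly zero. By the symmetry of (5),
$$\int\big(f(y_2)-f(x_2)\big)\,d\widetilde G_j=\sigma^2\int\big(\phi(s')-\phi(s)\big)\,d\widetilde G_j=o(\sigma^3),$$
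uniformly in $f$ and in good $j$. There are $O(1/\sigma)$ good blocks, so
$$Z(\mu',\nu')\le Z(\mu^h,\nu^h)+o(\sigma^2)=o(\lambda).$$

*Step 4: completing the coupling.* Let $\Gamma$ be the coupling of $\mu',\nu'$ from Lemma 7. Then $\widetilde G+\Gamma$ couples $\mu^h$ and $\nu^h$. When $x$ lies in strip $i$, the density $u=d\Gamma/dG$ is at most $C\sigma m_i^{-1}e^{\tilde c/\lambda}$. Hence
$$\log(1+u)\le\tilde c/\lambda+\sqrt{C\sigma/m_i}.$$
Since $\widetilde G\le G$, we obtain
$$\begin{aligned}
\operatorname{KL}(\pi_h|G)&\le\operatorname{KL}(\widetilde G+\Gamma|G)\le\int(1+u)\log(1+u)\,dG\le\varepsilon+\int\log(1+u)\,d\Gamma\\
&\le C\varepsilon+o(1)+C\sum_i\sqrt{\sigma m_i}\le C\sqrt\delta+o(1).
\end{aligned}$$
The last step uses the Cauchy–Schwarz inequality over $O(1/\sigma)$ strips.

By (4), $G$ has mass $1+O(\delta)+o(1)$. Pinsker's inequality, applied after normalizing $G$, gives $\|\pi_h-G\|_{\rm TV}\le C\delta^{1/4}+o(1)$. Combine this with (4) and let $\delta\downarrow0$. ∎

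### 5.3 Proof of the results for vanishing regularization

By Proposition 10(a), $\varphi_\lambda(\mu,\nu)\to\varphi^{[0]}$ uniformly as $\lambda\downarrow0$. So the last sentence of Theorem 2 follows from parts 1–3.

*Proof of Theorem 2, part 1.* Take $N=J$ and a small $h_0>0$. For $1\le t\le h_0/h$, (Sch) gives $\sigma(th)\le t^{J/2}\sigma(h)$. Therefore
$$t^{-N}\ell(th)\le\sigma(h)\sup_{u\le h_0}\frac{\ell(u)}{\sigma(u)}.$$
For $t>h_0/h$ we have $t^{-N}\ell(th)\le h^Nh_0^{1-N}$. This is $o(\sigma(h))$, because $\sigma(h)\ge ch^{J/2}$. By (Dio), the supremum tends to $0$ with $h_0$. Hence $\ell_N(h)=o(\sigma(h))$, and Proposition 10(b) applies. ∎

*Proof of Theorem 2, part 2.* Let $S(h)=\sigma(h)/h$. Since (Dio) fails, $S(h)\kappa(h)\le C_0$ along some sequence $h\to0$. As $\mathbf e$ is irrational, $\kappa(h)\to\infty$. So the monotone function $S$ is nondecreasing. By (Sch), $S(th)\le t^JS(h)$ for $t\ge1$ and small $th$.

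*Step 1: choice of resonant vectors.* We construct $k^j\in\mathbb Z^2$, with $u_j=|k^j_1|\to0$ and $\kappa_j=|k^j|$, such that
$$S(u_j)\,\kappa_j\le C_0,\qquad \kappa(tu_j)\ge t^{-J}\kappa_j\quad\text{for all }t\ge1. \tag{6}$$

For $h$ in the above sequence, let $k'$ attain $\kappa(h)$, and put $u'=|k_1'|\in(0,h]$. Then $|k'|=\kappa(u')\le2/u'$ and $S(u')|k'|\le C_0$.

Let $k^*$ minimize $|k||k_1|^J$ among integer vectors with $|k_1|\ge u'$, and put $u=|k_1^*|$. Comparison with $k'$ gives $|k^*|u^J\le|k'|u'^J\le2u'^{J-1}$. Hence $u\to0$, $|k^*|\le|k'|$, and
$$S(u)|k^*|\le(u/u')^JS(u')|k^*|\le C_0.$$

Now let $k\ne0$ satisfy $|k_1|\le tu$. If $|k_1|\ge u'$, minimality gives $|k|\ge t^{-J}|k^*|$. Otherwise $|k|\ge|k'|\ge|k^*|$. So the vectors $k^*$ satisfy (6). Taking $t=1$ shows that they are primitive.

For $a\ge1$, put $h_j(a)=1/\lceil a/u_j\rceil$, so that $a\le u_j/h_j(a)\le a+u_j$. Let $N=J+2$. For $h=h_j(a)$, (6) gives
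$$\sigma(h)\le C_0\,\frac h{\kappa_j},\qquad t^{-N}\ell(th)\le\frac1t\,\frac h{\kappa_j}\quad(t\ge1). \tag{7}$$

Suppose that the law of $|x-y|$ under $\pi_h$ converges weakly to $P$ along $1/h\in\mathbb N$. Then $P$ is carried by a compact subset of $(0,\infty)$. By Lemmas 8 and 9, the law of $R$ has the same limit. After passing to a subsequence in $j$, one of the next two steps applies.

*Step 2: the case $\inf_ju_j\kappa_j>0$.* Let $a\in[1,2]$ and $h=h_j(a)$. By (7) and Lemmas 8 and 9, $\int D^2d\pi_h\le Ch^2u_j^2$. So for each $T\in\mathbb N$, with probability at least $1-C/T^2$, the vector $(y-x)/h$ belongs to
$$M_{j,T}=\{m\in\mathbb Z^2:\ |m_2|\le Tu_j,\ |m|\le C/u_j\}.$$
This set does not depend on $a$.

Rotation by a right angle preserves $\mathbb Z^2$. Hence distinct points of $M_{j,T}$ are at least $\kappa(2Tu_j)\ge c_T/u_j$ apart, and its cardinality is bounded in $j$. Along a diagonal subsequence, the sets $\{u_j|m|:m\in M_{j,T}\}$ converge to finite sets $E_T$.

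The portmanteau theorem gives $P(E_T/a)\ge1-C/T^2$. With the countable set $E=\bigcup_TE_T$, it follows that $P(E/a)=1$ for every $a\in[1,2]$. So $P$ has an atom $t_0>0$, and $at_0\in E$ for all $a\in[1,2]$. This is impossible.

*Step 3: the case $u_j\kappa_j\to0$.* Put $\widehat P(a)=\int\cos(2\pi at)\,dP(t)$. For grid points $x,y$, the number $k^j\cdot(y-x)/h$ is an integer. This gives the exact identity
$$\cos(2\pi u_jR/h)=\cos(2\pi k^j_2D/h). \tag{8}$$

Let $a_i\to\infty$ be arbitrary. Choose $j=j(i)\to\infty$ so fast that, with $h=h_j(a_i)$, the $\pi_h$-integral of the left side of (8) is $\widehat P(a_i)+o(1)$.

We claim that $\ell_N(h)=o(h/\kappa_j)$. For $t\ge a_i$, use (7). For $t<a_i$, a nonzero $k$ with $|k_1|\le th<u_j$ is not parallel to the primitive vector $k^j$. Thus
$$1\le|\det(k,k^j)|\le u_j(\kappa_j+|k|),$$
and $|k|\ge1/(2u_j)$ for large $j$. Hence $t^{-N}\ell(th)\le2hu_j=o(h/\kappa_j)$, which proves the claim.

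By (7), we may pass to a subsequence along which $\sigma\kappa_j/h\to b\in[0,C_0]$.

- If $b=0$, Lemmas 8 and 9 give $\int D^2d\pi_h=o(h^2/\kappa_j^2)$. The integral of (8) then tends to $1$.
- If $b>0$, then $\ell_N(h)=o(\sigma)$ and Proposition 10(b) applies. In the limit, $D/\sigma$ is centred normal with variance $R$, conditionally on $R$. Since $|k_2^j|/\kappa_j\to1$, the integral of (8) tends to $\int e^{-2\pi^2b^2R}\,d\pi^{[0]}$.

Both limits exceed a positive constant that does not depend on the sequence $(a_i)$. Hence $\liminf_{a\to\infty}\widehat P(a)>0$. But $T^{-1}\int_0^T\widehat P(a)\,da\to P(\{0\})=0$, a contradiction. ∎

*Proof of Theorem 2, part 3.* For small $h$ the function $\kappa$ is constant. So $\eta$ exists by (Sch), and it is positive because (Dio) fails. If $\eta<\infty$, apply Proposition 10(c).

Let $\eta=\infty$. Lemmas 8 and 9 give $\int D^2d\pi_h=o(h^2)$. Since $D\in\ell(h)\mathbb Z$, we get $\pi_h(D\ne0)\to0$. Let $\mu_j,\nu_j$ be the restrictions of $\mu^h,\nu^h$ to the $j$-th row, and write $|\cdot|$ for total mass.

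We have $\tilde c=0$ within a row, and $\lambda>0$. So the part of $\pi_h$ that stays in row $j$ is a product measure, of mass $m_j$ say, with marginals below $\mu_j$ and $\nu_j$. It differs from $\mu_j\otimes\nu_j/|\mu_j|$ by at most $2(|\mu_j|-m_j)+(|\nu_j|-m_j)$ in total variation. These errors sum to $3\pi_h(D\neq0)$. Finally, Riemann sums on $\{\gamma>\delta\}$, followed by $\delta\downarrow0$, show that $\sum_{j:\,|\mu_j|>0}\mu_j\otimes\nu_j/|\mu_j|\to\pi^{[\infty]}$ weakly.

It remains to show that $\varphi^{[\eta]}\neq\varphi^{[0]}$. Suppose they are equal. Then the two plans give the same law to each of $x$, $y$ and $R$. The logarithm of their density ratio is a sum of bounded functions of these three variables. So it has the same integral under both plans, which means
$$\operatorname{KL}(\pi^{[\eta]}|\pi^{[0]})+\operatorname{KL}(\pi^{[0]}|\pi^{[\eta]})=0.$$

The plans therefore coincide. By (1), $\log(K_\eta/K_0)(r'-r)$ is then a function of $r$ plus a function of $r'$ on some open rectangle. So $\log(K_\eta/K_0)$ is affine on an interval, and by analyticity on all of $(0,\infty)$. But it tends to $\infty$ as $R\downarrow0$, a contradiction. ∎

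*Proof of Corollary 3.* Condition (Dio) reads $\sqrt\lambda\,\kappa(h)/h\to\infty$. We always have $1\le\kappa(h)\le2/h$. The function $\kappa$ is bounded for rational $\mathbf e$, and $\kappa(h)\ge c/h$ for badly approximable $\mathbf e$. This gives parts 1 and 2. Part 3 follows from $\liminf_{h\to0}\log\kappa(h)/\log(1/h)=1/\omega(\mathbf e)$, which restates the definition of $\omega$.

For part 4 we use the theorem of Khintchine (1924). For nonincreasing $\psi$, the inequality $|k||k_1|<\psi(|k|)$ has infinitely many solutions for almost every $\mathbf e$ if $\sum_j\psi(j)/j$ diverges, and for almost no $\mathbf e$ otherwise.

The convergence case gives $h\kappa(h)\ge c\log^{-1-\varepsilon}(1/h)$ for small $h$, for every $\varepsilon>0$. So (Dio) holds if $\beta>2$. The divergence case gives infinitely many $k$ with $|k_1|\le h:=1/(|k|\log|k|)$. For these, $h\kappa(h)\le C/\log(1/h)$. So (Dio) fails if $\beta\le2$. ∎

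### 5.4 Proof of the results for fixed regularization

Now $\lambda>0$ is fixed, and all measures live in a fixed disc. Call a function *of Gibbs form* if it equals $a(x)b(y)e^{-|x-y|/\lambda}$ with $a,b>0$. The density of an EOT plan with respect to the product of its marginals has this form. Extended to the disc by the Schrödinger equations, it lies in $[1/C_1,C_1]$, where $C_1$ depends only on $\lambda$ and the disc (Nutz, 2021, Theorem 4.2 and Lemma 4.9).

**Lemma 11.** *Let $\mu',\nu'$ be probability measures with EOT density $\xi'$. The following hold with $C$ depending only on $\lambda$ and the disc.*

1. *Let $\xi$ be of Gibbs form with values in $[1/C_1,C_1]$. Define its defects $d_1=\int\xi(\cdot,y)\,d\nu'(y)-1$ and $d_2=\int\xi(x,\cdot)\,d\mu'(x)-1$. Then*
$$\|\xi-\xi'\|_{L^2(\mu'\otimes\nu')}\le C\big(\|d_1\|_{L^2(\mu')}+\|d_2\|_{L^2(\nu')}\big).$$
2. *The empirical measures of independent $n$-samples satisfy $\mathbb E\|\varphi_\lambda(\mu'_n,\nu'_n)-\varphi_\lambda(\mu',\nu')\|_\infty\le Cn^{-1/2}$.*

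*Proof.* Write $\log(\xi/\xi')=f(x)+g(y)$ with $\int g\,d\nu'=0$. Then
$$\|f\|_2^2+\|g\|_2^2=\|f+g\|_2^2\le C_1\int(\xi-\xi')(f+g)\,d\mu'd\nu'=C_1\Big(\int fd_1\,d\mu'+\int gd_2\,d\nu'\Big).$$
Part 1 follows from the Cauchy–Schwarz inequality and $|\xi-\xi'|\le C_1|f+g|$.

For part 2, the defects of $\xi'$ with respect to $(\mu'_n,\nu'_n)$ have mean square $O(1/n)$. By part 1, it suffices to bound
$$\mathbb E\sup_t\Big|\int\mathbf 1_{\{|x-y|\le t\}}\,\xi'\,d(\mu_n'\otimes\nu_n'-\mu'\otimes\nu')\Big|.$$
The measure $\mu'_n\otimes\nu'_n$ is the average, over cyclic shifts of one sample, of empirical measures of $n$ i.i.d. pairs. For each shift, symmetrize, order the pairs by distance, and apply Doob's maximal inequality. This gives the bound $Cn^{-1/2}$. ∎

*Proof of Theorem 4.* *Step 1: reduction to lattice points.* Let $\xi=a(x)b(y)e^{-|x-y|/\lambda}$ be the EOT density of $(\mu,\nu)$. Then $1/a=e^{-|\cdot|/\lambda}*(bq)$, and symmetrically for $b$. The kernel has an integrable gradient, so $a$ and $b$ are smooth by induction. The displacement $y-x$ has density
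$$w(v)=e^{-|v|/\lambda}W(v),\qquad W(v)=\int(ap)(x)\,(bq)(x+v)\,dx,$$
where $W\in C_c^\infty$ is nonnegative.

The defects of $\xi$ with respect to $(\mu^h,\nu^h)$ are uniformly $O(h^2)$. Indeed, the pixel averages satisfy $p_h=p+O(h^2)$ and $q_h=q+O(h^2)$. The midpoint rule for $\xi(x,\cdot)q$ has error $O(h^3)$ on the pixel at $x$, and $O(h^4/|x-y|)$ on the pixel at $y\ne x$.

Apply Lemma 11(1), and then the midpoint rule in $x$ for each fixed displacement. Uniformly in $t$,
$$\varphi_\lambda(\mu^h,\nu^h)(t)-\varphi_\lambda(\mu,\nu)(t)=E_h^w(t)+O(h^2),\qquad E_h^w(t)=h^2\!\!\sum_{v\in h\mathbb Z^2,\ |v|\le t}\!\!w(v)-\int_{|v|\le t}w. \tag{9}$$

*Step 2: the upper bound.* Since $dE_h^w=e^{-t/\lambda}dE_h^W$, integration by parts gives $\|E_h^w\|_\infty\le\|E_h^W\|_\infty$. Only bounded $t$ matter.

Bound the indicator of the disc of radius $t$ above and below by the indicators for the radii $t\pm\varepsilon$, mollified at scale $\varepsilon$. The Fourier transform of a disc of bounded radius is $O((1+|\zeta|)^{-3/2})$. After mollification and multiplication by $W$, it is $O\big((1+|\zeta|)^{-3/2}(1+\varepsilon|\zeta|)^{-1}\big)$. Poisson summation gives
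$$\|E_h^W\|_\infty\le C\varepsilon+Ch^{3/2}(h/\varepsilon)^{1/2}.$$
Take $\varepsilon=h^{4/3}$.

*Step 3: Fourier coefficients of the bias.* Fix a nonnegative $\psi\in C_c^\infty(0,\infty)$ with $\int\psi=1$. For $k\in\mathbb Z^2\setminus\{0\}$, put
$$c_k=\frac1{2\pi|k|^{3/2}}\int\psi(t)\sqrt t\;w(tk/|k|)\,dt\ge0.$$
We claim that for every $\rho\ge0$,
$$h^{-3/2}\int E_h^w(t)\,\psi(t)\,e^{-2\pi i\rho t/h}\,dt\longrightarrow e^{-3\pi i/4}\sum_{k\ne0,\ |k|=\rho}c_k. \tag{10}$$

The integral is the error of the midpoint rule for $w(v)\Psi(|v|)$, where $\Psi(r)=\int_r^\infty\psi(t)e^{-2\pi i\rho t/h}dt$. For $\rho=0$ this error is $O(h^2)$, as in Step 1. For $\rho>0$, two integrations by parts give
$$\Psi(r)=\frac{h}{2\pi i\rho}\,\psi(r)\,e^{-2\pi i\rho r/h}+O(h^2).$$
By Poisson summation, the integral in (10) equals
$$\frac h{2\pi i\rho}\sum_{k\ne0}\int w(v)\,\psi(|v|)\,e^{2\pi i(k\cdot v-\rho|v|)/h}\,dv+O(h^2).$$

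If $|k|\ne\rho$, the gradient of $k\cdot v-\rho|v|$ has length at least $\big||k|-\rho\big|\ge c(\rho)|k|$. These integrals are $O((h/|k|)^3)$, and their sum is negligible.

If $|k|=\rho$, use polar coordinates and stationary phase in the angle. The direction $k/|k|$ contributes
$$\sqrt{h/\rho}\;e^{-\pi i/4}\int\psi(t)\sqrt t\,w(tk/|k|)\,dt+o(\sqrt h).$$
The opposite direction carries the factor $e^{-4\pi i\rho t/h}$, and contributes $o(\sqrt h)$ after integration in $t$. This proves (10).

*Step 4: the lower bound.* Let $\mathcal P$ be a finite set of primes, and form the Riesz product
$$T_h(t)=\prod_{m\in\mathcal P}\Big(1+\cos\big(2\pi\sqrt m\,t/h-3\pi/4\big)\Big)\ge0.$$
Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$ (Besicovitch, 1940). So a signed sum of two or more of the $\sqrt m$ is neither $0$ nor $\pm|k|$ for any $k\in\mathbb Z^2$.

Expanding the product, we get $\int\psi T_h\to1$. By (10), we also get $h^{-3/2}\int E_h^w\psi T_h\to\sum_{|k|^2\in\mathcal P}c_k$. Therefore
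$$\liminf_{h\to0}h^{-3/2}\|E_h^w\|_\infty\ge\sum_{|k|^2\text{ prime}}c_k.$$

Choose $v_0\ne0$ with $w(v_0)>0$, and take $\psi$ with $\psi(|v_0|)>0$. Then $c_k\ge c|k|^{-3/2}$ in an open sector. By Hecke (1920), any open sector contains at least $cX/\log X$ integer points with $|k|^2$ a prime below $X$, for large $X$. So the series diverges. Together with (9), this proves part 1.

*Step 5: radial densities.* By uniqueness, $a$ and $b$ are radial about the common centre. So $w$ is a $C^1$ function of $t=|v|$. It vanishes beyond some $t_1$, and it is positive on some $[0,t_0]$ because $\int pq>0$.

With $\mathcal E(t)=h^2\Delta(t/h)$, we have $dE_h^w=w\,d\mathcal E$. On $[0,t_0]$ we also have $d\mathcal E=w^{-1}dE_h^w$. Integrating both identities by parts gives
$$c\,h^2\sup_{R\le t_0/h}|\Delta(R)|\le\|E_h^w\|_\infty\le C\,h^2\sup_{R\le t_1/h}|\Delta(R)|.$$
Part 2 now follows from (9). ∎

*Proof of Corollary 5.* Part 1 follows from Lemma 11(2) for $(\mu^h,\nu^h)$, the triangle inequality and Theorem 4.

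For part 2, apply Lemma 11(2) conditionally on the data. Markov's inequality gives $\widehat r_\alpha\le C/(\alpha\sqrt n)$. If the band contains the continuum curve, then
$$\mathcal B(h,\lambda)\le\widehat r_\alpha+\|\widehat\varphi-\varphi_\lambda(\mu^h,\nu^h)\|_\infty.$$
This event has probability at most $C/\big(\alpha\sqrt n\,\mathcal B(h,\lambda)\big)$, which tends to $0$ by Theorem 4.

For part 3, the jittered observations are i.i.d. from the pixelwise constant densities $\bar p$ and $\bar q$. The function $\bar p-p$ is $O(h)$ and has mean zero on each pixel. So it integrates any Lipschitz function to $O(h^2)$, and the same holds for $\bar q-q$. In particular, the defects of $\xi$ are $O(h^2)$. By Lemma 11(1), the bias at $t$ is
$$\iint\mathbf 1_{\{|x-y|\le t\}}\,\xi\,\big[(\bar p-p)\otimes q+p\otimes(\bar q-q)+(\bar p-p)\otimes(\bar q-q)\big]+O(h^2).$$
The third term is $O(h^2)$. The first is also $O(h^2)$, because $x\mapsto a(x)\int_{|v|\le t}e^{-|v|/\lambda}(bq)(x+v)\,dv$ is Lipschitz on the disc, uniformly in $t$. The second is symmetric to the first. Lemma 11(2) bounds the sampling error by $Cn^{-1/2}$. ∎
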